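\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ud}{\mathrm d}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}

\title{A sharp moment condition for short-time uniqueness\\ in a mean field game with spatial spillovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the mean field game of Ghilli, Gozzi and Zanco, in which mobile agents benefit from a non-local average of human capital. For even kernels and uniformly convex moving costs, we prove that a first moment of the initial distribution suffices for existence on short horizons. Uniqueness holds on short horizons if one further explicit moment, of order less than two, is finite. This condition is sharp. Take a homogeneous economy with concave production, in which human capital is initially independent of position and that moment is infinite. Then on every sufficiently short horizon a concentrated population has at least three equilibria, if the kernel has a nondegenerate maximum at the origin. A population spread uniformly on a circle has equilibria with arbitrarily many cities, if the kernel is smooth with positive Fourier coefficients.
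\end{abstract}

\tableofcontents

\section{Introduction}

A basic question in spatial economics is whether the initial state of an economy determines its geography, or whether expectations can create cities where nothing distinguishes one place from another (see e.g.\ \cite{Kru,FKV}). Local spillovers of human capital are a classical source of such patterns: if the skilled gain more than others from having skilled neighbours, the population tends to stratify \cite{Ben}. For many forward-looking agents the natural framework is that of Mean Field Games (MFGs) \cite{LL,HMC}, and the question becomes one of uniqueness.

Ghilli, Gozzi and Zanco \cite{GGZ} introduced an MFG in which each agent controls her position $x$ and her human capital $h$. The agents interact through a ratio $F$ of two convolutions, which measures the human capital around $x$. The result of \cite{GGZ} is existence on short horizons for initial distributions with finite second moment; uniqueness is not addressed. Related models of human capital are studied in \cite{GRZ} and, with an existence theorem, in \cite{Sad}. It is observed in \cite[Remark 2.1]{GGZ} that $F$ needs only a first moment, whereas the arguments need a second one. We ask whether anything happens to the game between these two moments. This range contains all Pareto distributions with exponent between $1$ and $2$.

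The general theory suggests that nothing should. For smooth data, uniqueness on short horizons is a standard principle, due to Lions and proved by Bardi and Fischer \cite{BF}; see also \cite{CGM}. The familiar examples of multiplicity with regular data need a long horizon or a strong coupling \cite{BC,CT,Cir,CCS}, and in the two-state games of \cite{HL,BZ} the number of equilibria grows with the horizon. The closest result to ours is in \cite{BF}, where two solutions are constructed on every horizon for a Hamiltonian that is not differentiable.

We show that there is nevertheless a threshold between the two moments. Let $f$ be the production function, and let $\beta=(1-\gamma)(1-\sigma)\in(0,1)$ be the elasticity of utility with respect to $f(h)$. The relevant quantity is
\[
\Sigma=\int h\,f(h)^\beta\,\mu_0(\ud x,\ud h),
\]
where $\mu_0$ is the initial distribution and $f$ is replaced by its least concave majorant if it is not concave. Throughout, the kernels are even and the moving cost is nonnegative and uniformly convex. Theorem~\ref{thm:unique} gives an equilibrium when the horizon $T$ is small in terms of the initial mean of $h$ alone. It gives uniqueness when, in addition, $T^2\Sigma$ is small. In particular, short-time uniqueness holds when the second moment is finite.

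Our main results are the converses. They concern a homogeneous economy with concave $f$, a single kernel, and $h$ initially independent of $x$ (Assumption~\ref{ass:hom}). Such an economy has an equilibrium in which nobody moves. Theorem~\ref{thm:circle} treats a uniform population on a circle. If $\Sigma=\infty$ and the kernel is smooth with positive Fourier coefficients, then every short horizon carries \emph{infinitely many} further equilibria, with different numbers of cities. The same theorem shows that, for large finite $\Sigma$ and fixed mean, uniqueness is lost at a horizon of exact order $\Sigma^{-1/2}$. Theorem~\ref{thm:line} treats a concentrated population on the line and a kernel with negative second derivative at the origin. If $\Sigma=\infty$, every sufficiently short horizon carries at least three equilibria. In both cases the kernel and the Hamiltonian governing the motion may be real analytic. With the same coefficients, short-time uniqueness then holds or fails according to the tail of $\mu_0$ alone.

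The mechanism is the following. An agent who expects a small cumulated gradient $p$ of the spillover moves at a speed of order $\min\{1,f(h)^\beta p\}$, and she contributes to $F$ with weight $h$. The resulting flow of human capital is of order
\[
\Psi(p)=\int h\min\{1,f(h)^\beta p\}\,\mu_0(\ud x,\ud h),\qquad\text{and}\qquad \Psi'(0)=\Sigma .
\]
Each individual response is Lipschitz, but the aggregate response need not be. To exploit this we find cones of spillover profiles that the best response preserves, and we use a fixed point argument in the spirit of Krasnosel'skii \cite{Kra}. On the circle the cone is preserved because richer agents move faster towards the cities, which is a dynamic form of the sorting condition of \cite{Ben}.

All our results are proved under the smallness condition \eqref{eq:small}. It holds for short horizons, and for any given horizon if the initial mean of $h$ is small. We prove that in this regime nobody invests in human capital, so the multiplicity comes from location choices only. We do not treat horizons on which investment takes place.

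Section~\ref{sec:model} recalls the model and states our assumptions. Section~\ref{sec:prelim} deals with the two equations of the system and reduces the game to a fixed point problem for the spillover. Section~\ref{sec:main} contains the main theorems.

\section{The model and the assumptions}\label{sec:model}

We write $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$. By $\cP_j$ we denote the Wasserstein space of order $j$ over $\R\times\R_+$, and $M(\mu)=\int h\,\mu(\ud x,\ud h)$. We work on a filtered probability space carrying two independent Brownian motions $Z,W$ and an $\mathcal F_0$-measurable pair $(x_0,h_0)$ with law $\mu_0$.

\subsection{The economic model}

The model is that of \cite{GGZ}. An agent takes as given a flow $\mu\in C([0,T];\cP_1)$. She chooses a predictable velocity $v(t)$ in a compact interval $K\ni0$ and a predictable investment rate $s(t)\in[0,1]$. Her state follows
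\begin{equation}\label{eq:state}
\begin{aligned}
\ud x(t)&=v(t)\,\ud t+\epsilon\,\ud Z(t),\\
\ud h(t)&=\big[s(t)f(h(t))F(x(t),\mu(t))-\zeta h(t)\big]\ud t+\chi h(t)\,\ud W(t),
\end{aligned}
\end{equation}
with $\epsilon,\zeta,\chi>0$. The function $f\colon\R_+\to\R_+$ is nondecreasing and $L_f$-Lipschitz, and vanishes exactly at $0$. The spillover is
\[
F(x,\mu)=\frac{\int\eta_1(|x-y|)\,k\,\mu(\ud y,\ud k)}{\int\eta_2(|x-y|)\,\mu(\ud y,\ud k)},
\qquad \eta_i\in C^2_b(\R),\quad 0<\theta\le\eta_i\le\Theta .
\]
Starting at time $t_0$, the agent maximizes
\begin{equation}\label{eq:J}
\E\int_{t_0}^Te^{-\rho(t-t_0)}\left(\frac{\big([(1-s(t))f(h(t))]^{1-\gamma}F(x(t),\mu(t))^\gamma A(x(t))\big)^{1-\sigma}}{1-\sigma}-a(v(t))\right)\ud t .
\end{equation}
Here $\rho>0$ and $\gamma,\sigma\in(0,1)$. The amenity $A$ is Lipschitz and lies between two positive constants. The cost $a$ is continuous and strictly convex, with $a(0)=0$.

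\subsection{The Mean Field Game system}

Set $\beta=(1-\gamma)(1-\sigma)$, $\kappa=\gamma(1-\sigma)$ and $g=f^\beta$. The Hamiltonians are $H_0(p)=\max_{v\in K}\{pv-a(v)\}$ and
\[
H_1(x,h,\mu,q)=\max_{s\in[0,1]}\Big\{\big(sf(h)F(x,\mu)-\zeta h\big)q+(1-s)^\beta g(h)\frac{A(x)^{1-\sigma}F(x,\mu)^\kappa}{1-\sigma}\Big\}.
\]
The MFG system reads
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tV+\rho V=H_0(D_xV)+H_1(x,h,\mu,D_hV)+\frac12\epsilon^2D^2_{xx}V+\frac12\chi^2h^2D^2_{hh}V,\\[2pt]
\partial_t\mu=\frac12\epsilon^2D^2_{xx}\mu+\frac12\chi^2D^2_{hh}(h^2\mu)-D_x\big(D_pH_0(D_xV)\mu\big)-D_h\big(D_qH_1(x,h,\mu,D_hV)\mu\big),\\[2pt]
\mu(0)=\mu_0,\qquad V(T)=0 .
\end{cases}
\end{equation}

\begin{definition}
An \emph{equilibrium} is a couple $(V,\mu)$ with $\mu\in C([0,T];\cP_1)$ such that $V$ is the value function of \eqref{eq:state}--\eqref{eq:J} for the flow $\mu$, and some optimally controlled state starting from $(x_0,h_0)$ has law $\mu(t)$ at every time $t$.
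\end{definition}

We will see in Lemma~\ref{lem:reduction} that, in our regime, equilibria solve \eqref{eq:MFG}. The following assumption is in force throughout.

\begin{assumption}\label{ass:std}
We have $\mu_0\in\cP_1$ and $M_0:=M(\mu_0)>0$. The kernels $\eta_i$ are even. The cost $a$ is nonnegative and uniformly convex, so that $b:=D_pH_0$ is Lipschitz.
\end{assumption}

Thus $b$ is nondecreasing, $H_0(0)=b(0)=0$, and $|b|\le\overline B:=\max_{v\in K}|v|$. Let $\bar f$ be the least concave majorant of $f$, let $\bar g=\bar f^{\,\beta}$, and define
\[
\Sigma=\int h\,\bar g(h)\,\mu_0(\ud x,\ud h)\in(0,\infty].
\]
Since $\bar f(h)\le L_fh$, we have $\Sigma<\infty$ whenever $\E h_0^{1+\beta}<\infty$, and in particular when $\mu_0\in\cP_2$.

The next assumption is used only for the multiplicity results.

\begin{assumption}\label{ass:hom}
The amenity $A$ is constant, $\eta_1=\eta_2=:\eta$, and $f$ is concave. We have $K=[-\overline B,\overline B]$ with $\overline B>0$, and $a$ is even and of class $C^2$ near $0$. Finally, $\mu_0=m_0\otimes\nu_0$.
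\end{assumption}

Under Assumption~\ref{ass:hom} we have $\bar g=g$. Moreover $b$ is odd and is the inverse of $a'$ near $0$. Hence $b$ is strictly increasing near $0$ and
\begin{equation}\label{eq:b}
c\min\{1,|p|\}\le|b(p)|\le C\min\{1,|p|\}.
\end{equation}
Examples with $K=[-1,1]$ are $a(v)=v^2/2$ and $a(v)=1-\sqrt{1-v^2}$. The latter gives $H_0(p)=\sqrt{1+p^2}-1$.

We fix an arbitrary $\overline T>0$ and always take $T\le\overline T$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the coefficients and on $\overline T$, but not on $T$, and they depend on $\mu_0$ only through $M_0$.

\section{Preliminary results}\label{sec:prelim}

\subsection{The Hamilton-Jacobi-Bellman equation}

An agent who does not invest has $h(t)=h_0\cE(t)$, where $\cE(t)=\exp\big(\chi W(t)-(\zeta+\chi^2/2)t\big)$. Let
\[
\cL=\tfrac12\epsilon^2D^2_{xx}+\tfrac12\chi^2h^2D^2_{hh}-\zeta hD_h,\qquad P_tu(x,h)=\E\,u\big(x+\epsilon Z(t),h\cE(t)\big).
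\]
We call \emph{weight} any positive concave function $\omega$ on $\R_{++}$. It satisfies
\begin{equation}\label{eq:weight}
\min\{1,\lambda\}\,\omega(h)\le\omega(\lambda h)\le\max\{1,\lambda\}\,\omega(h),\qquad\lambda>0 .
\end{equation}
We write $\|u\|_\omega$ for the supremum of $|u|/\omega(h)$ over all variables. By \eqref{eq:weight} and Gaussian integration by parts,
\begin{equation}\label{eq:smoothing}
\|P_tu\|_\omega+\sqrt t\,\|D_xP_tu\|_\omega+\sqrt t\,\|hD_hP_tu\|_\omega\le C\|u\|_\omega,\qquad 0<t\le\overline T,
\end{equation}
with $C$ independent of $\omega$.

\begin{lemma}\label{lem:HJB}
Let $S(t,x,h)$ be continuous on $[0,T]\times\R\times\R_{++}$ and locally Lipschitz in $(x,h)$ uniformly in $t$, with $\|S\|_\omega<\infty$. Then
\begin{equation}\label{eq:U}
-\partial_tU+\rho U=\cL U+H_0(D_xU)+S,\qquad U(T)=0,
\end{equation}
has a unique classical solution with $\|U\|_\omega+\|D_xU\|_\omega<\infty$. Moreover
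\begin{gather}
\|U\|_\omega+\|D_xU\|_\omega+\|hD_hU\|_\omega\le C\sqrt T\,\|S\|_\omega,\label{eq:bound}\\
\|D_xU^1-D_xU^2\|_\omega\le CT\,\|D_x(S^1-S^2)\|_\omega,\label{eq:stab}
\end{gather}
where $U^1,U^2$ correspond to two such sources $S^1,S^2$, and $C$ depends only on $\epsilon,\chi,\overline B,\overline T$.
\end{lemma}

\begin{proof}
The function $H_0$ is $\overline B$-Lipschitz and vanishes at $0$. By \eqref{eq:smoothing}, for $N$ large the map
\[
w\mapsto\int_t^Te^{-\rho(r-t)}D_xP_{r-t}\big[H_0(w(r))+S(r)\big]\ud r
\]
is a $\frac12$-contraction on continuous functions for the norm $\|e^{-N(T-t)}w\|_\omega$. The term containing $S$ has norm at most $C\sqrt T\|S\|_\omega$. Since $D_x$ commutes with $P_t$, the difference of two such terms has norm at most $CT\|D_x(S^1-S^2)\|_\omega$. The fixed points inherit both bounds.

Let $w$ be the fixed point and set $U(t)=\int_t^Te^{-\rho(r-t)}P_{r-t}[H_0(w(r))+S(r)]\ud r$. Then $D_xU=w$, and \eqref{eq:smoothing} gives the rest of \eqref{eq:bound}. In the variables $(x,\log h)$ the operator $\cL$ is elliptic with constant coefficients, and $U$ is a heat potential whose source grows at most exponentially. Hence $w$ is locally H\"older continuous in space, so is $H_0(w)+S$, and $U$ is a classical solution \cite[Chapter 1]{Fri}. Conversely, by It\^o's formula every classical solution with the stated growth satisfies the integral equation.
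\end{proof}

Every weight is at most a multiple of $1+h$, so $U$ does not depend on the choice of $\omega$. We now show that \eqref{eq:U} is the true HJB equation when $\sqrt T\,M_0$ is small.

\begin{proposition}\label{prop:noinv}
There is $c_*>0$, independent of $T$ and $\mu_0$, with the following property. Suppose that
\begin{equation}\label{eq:small}
T\le\overline T,\qquad\sqrt T\,L_fM_0\le c_* .
\end{equation}
Replace $F(x,\mu(t))$ in \eqref{eq:state}--\eqref{eq:J} by a continuous function $\hat F(t,x)$, uniformly Lipschitz in $x$, with
\[
\tfrac\theta\Theta e^{-\zeta\overline T}M_0\le\hat F\le2\tfrac\Theta\theta M_0 .
\]
Let $G=A^{1-\sigma}\hat F^\kappa/(1-\sigma)$. Then the value function is the solution $U$ of \eqref{eq:U} with $S=gG$, extended by $0$ at $h=0$. The optimal state is unique, and from time $0$ it is given by
\begin{equation}\label{eq:opt}
h(t)=h_0\cE(t),\qquad\ud x(t)=b\big(D_xU(t,x(t),h(t))\big)\ud t+\epsilon\,\ud Z(t).
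\end{equation}
\end{proposition}

\begin{proof}
Estimate \eqref{eq:bound} with $\omega=h^\beta$ gives $|D_hU|\le C\sqrt T L_f^\beta M_0^\kappa h^{\beta-1}$. Since $f\le g\,(L_fh)^{1-\beta}$ and $G\ge cM_0^\kappa$, we obtain
\[
f\hat F|D_hU|\le C\sqrt T\,L_fM_0\,gG ,
\]
with $C$ independent of $M_0$. Choose $c_*$ so that the right-hand side is at most $\frac\beta2gG$. As $(1-s)^\beta\le1-\beta s$,
\[
sf\hat FD_hU+(1-s)^\beta gG\le\big(1-\tfrac\beta2s\big)gG,\qquad s\in[0,1].
\]
So for $h>0$ the only maximizer in $H_1$ is $s=0$, and $U$ solves the first equation of \eqref{eq:MFG} with $\hat F$ in place of $F$.

Under any control, $h(t)\le e^{Ct}h_0\cE(t)$. By \eqref{eq:bound}, the stochastic integrals in It\^o's formula for $e^{-\rho t}U$ therefore have mean zero given the initial state. Hence the payoff is at most $U$. For $h_0>0$, equality holds exactly when $s=0$ and $v=b(D_xU)$ almost everywhere. This feedback is bounded and locally Lipschitz, so \eqref{eq:opt} has a unique strong solution. If $h_0=0$, then $h\equiv0$ and the only optimal velocity is $0=b(0)$. The argument is the same for other starting times.
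\end{proof}

From now on we also take $c_*\le\theta/(2\Theta\sqrt{\overline T})$, and we assume \eqref{eq:small}.

\begin{remark}
The weights cannot be dropped. If $f(h)=h$ and $A,\hat F$ do not depend on $x$, then $U(t)$ is a positive multiple of $h^\beta$ for $t<T$. Thus the bound on $hD_hV$ in \cite[Proposition 3.4]{GGZ} needs a weight in general, and $D_hV$ can be infinite at $h=0$. We ask for no derivative at $h=0$, and we use no result of \cite{GGZ}.
\end{remark}

\subsection{The Fokker-Planck equation}

Let $\cX$ be the Banach space of functions $\varphi(t,x)$ on $[0,T]\times\R$ that are bounded and continuous together with $D_x\varphi$. Its norm is $\|\varphi\|=\sup|\varphi|+\sup|D_x\varphi|$. There is $R>0$ that bounds the first two derivatives of $(\eta_1*\tilde m)/(\eta_2*m)$ for all probability measures $m,\tilde m$ on $\R$. Consider the closed convex set
\[
\cD=\Big\{\varphi\in\cX:\ \tfrac\theta\Theta\le\varphi\le\tfrac\Theta\theta,\quad|D_x\varphi|\le R,\quad D_x\varphi\text{ is $R$-Lipschitz in }x\Big\}.
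\]
For $\varphi\in\cD$ we apply Proposition~\ref{prop:noinv} with $\hat F=M_0e^{-\zeta t}\varphi$. We write $w=D_xU$, let $(x(t),h(t))$ be the solution of \eqref{eq:opt}, and let $v(t)$ be its velocity. The relative human capital
\[
\ell(t)=\frac{h(t)}{M_0e^{-\zeta t}}
\]
is a martingale with mean one. We define the spatial distributions of people and of human capital, and the spillover they generate, by
\[
m_t(\psi)=\E\,\psi(x(t)),\qquad\tilde m_t(\psi)=\E\big[\ell(t)\psi(x(t))\big],\qquad\Gamma\varphi(t,\cdot)=\frac{\eta_1*\tilde m_t}{\eta_2*m_t}.
\]
Then $\Gamma$ maps $\cD$ into itself.

\begin{lemma}\label{lem:reduction}
The formula $F(x,\mu(t))=M_0e^{-\zeta t}\varphi(t,x)$ defines a bijection between equilibria and fixed points of $\Gamma$. In every equilibrium, $V$ is continuous and solves the first equation of \eqref{eq:MFG} classically for $h>0$. The flow $\mu$ solves the second in the sense of distributions, with zero drifts on $\{h=0\}$.
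\end{lemma}

\begin{proof}
Let $(V,\mu)$ be an equilibrium and $M(t)=M(\mu(t))$. We have $\frac\theta\Theta M\le F\le\frac\Theta\theta M$, so taking expectations in \eqref{eq:state} gives
\[
-\zeta M\le M'\le L_f\tfrac\Theta\theta M^2 .
\]
By \eqref{eq:small}, $M_0e^{-\zeta t}\le M(t)\le2M_0$. Thus Proposition~\ref{prop:noinv} applies, and $M(t)=M_0e^{-\zeta t}$. It follows that $\varphi=F/M$ belongs to $\cD$, is a fixed point of $\Gamma$, and determines $(V,\mu)$.

Conversely, if $\varphi=\Gamma\varphi$, the laws $\mu(t)$ of \eqref{eq:opt} satisfy $F(x,\mu(t))=\hat F(t,x)$, so $(U,\mu)$ is an equilibrium. The last two assertions follow from Proposition~\ref{prop:noinv} and It\^o's formula.
\end{proof}

The bound on $M$ used only that $\mu(t)$ is the law of some controlled state. So the lemma also covers a flow generated by the feedback of its own value function, which is the form in which solutions are constructed in \cite{GGZ}.

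Let $\cH$ be the $\sigma$-algebra generated by $h_0$ and the whole path of $W$, and let $Q_t$ be the semigroup of $\epsilon Z$. Given $\cH$, the position is a one-dimensional diffusion driven by $Z$, with drift bounded by $\overline B$. It\^o's formula for $Q_{t-r}\psi(x(r))$ gives, for bounded continuous $\psi$,
\begin{equation}\label{eq:duhamel}
\E[\psi(x(t))\mid\cH]=\E[Q_t\psi(x_0)\mid\cH]+\int_0^t\E\big[v(r)\,D_xQ_{t-r}\psi(x(r))\mid\cH\big]\ud r .
\end{equation}

\begin{proposition}\label{prop:Gamma}
The map $\Gamma\colon\cD\to\cD$ is continuous and has relatively compact range. If $\Sigma<\infty$, it is Lipschitz with constant at most $CT^2\Sigma$.
\end{proposition}

\begin{proof}
Take $\varphi^1,\varphi^2\in\cD$. The two states have the same component $h(t)$. By \eqref{eq:stab} with $\omega=\bar g$,
\[
\Delta(r):=\sup_x\big|b(w^1)-b(w^2)\big|(r,x,h(r))\le C\min\big\{1,T\bar g(h(r))\|\varphi^1-\varphi^2\|\big\}.
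\]
Let $z(t)$ be the total variation distance between the laws of $x^1(t)$ and $x^2(t)$ given $\cH$. Subtracting the two versions of \eqref{eq:duhamel} yields
\begin{equation}\label{eq:diff}
\big|\E[\psi(x^1(t))-\psi(x^2(t))\mid\cH]\big|\le C\int_0^t\|D_xQ_{t-r}\psi\|_\infty\big(\Delta(r)+z(r)\big)\ud r .
\end{equation}
The supremum over $|\psi|\le1$ gives $z(t)\le C\int_0^t(t-r)^{-1/2}(\Delta+z)(r)\,\ud r$. Multiplying by $e^{-Nt}$ with $N$ large and integrating, we get $\int_0^tz\le C\int_0^t\Delta$. For bounded Lipschitz $\psi$, the right-hand side of \eqref{eq:diff} is therefore at most $C\operatorname{Lip}(\psi)\int_0^t\Delta$.

We apply this to the translates of $\eta_i$ and $\eta_i'$. Since $\ell$ is a martingale,
\[
\|\Gamma\varphi^1-\Gamma\varphi^2\|\le C\int_0^T\E\Big[(1+\ell(r))\min\big\{1,T\bar g(h(r))\|\varphi^1-\varphi^2\|\big\}\Big]\ud r .
\]
Continuity follows by dominated convergence. Since $\bar g$ is nondecreasing, $M_0\,\E\bar g(h_0)\le\Sigma$. With \eqref{eq:weight} this gives $\E[(1+\ell(r))\bar g(h(r))]\le C\Sigma$, hence the Lipschitz bound.

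Finally, $|x(t)-x(r)|\le\overline B|t-r|+\epsilon|Z(t)-Z(r)|$, and $\tilde m_t(\psi)=\E[\ell(T)\psi(x(t))]$ with $\ell(T)$ independent of $Z$. So the curves $t\mapsto(m_t,\tilde m_t)$ are tight and equicontinuous in the bounded Lipschitz distance, uniformly in $\varphi$. By the theorems of Prokhorov and Ascoli--Arzel\`a they form a relatively compact family. The function $\Gamma\varphi\in\cX$ depends continuously on this curve, because $\eta_i$ and $\eta_i'$ are bounded and Lipschitz.
\end{proof}

\section{Solutions to the Mean Field Game}\label{sec:main}

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass:std} and condition \eqref{eq:small} there is an equilibrium. There is $c>0$, depending on $\mu_0$ only through $M_0$, such that the equilibrium is unique if also $T^2\Sigma\le c$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:Gamma} and Schauder's theorem, $\Gamma$ has a fixed point. It is a contraction when $T^2\Sigma$ is small. Lemma~\ref{lem:reduction} concludes the proof.
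\end{proof}

\subsection{Multiplicity}

In the rest of the paper Assumption~\ref{ass:hom} holds. Then $\varphi\equiv1$ gives $w=0$ and $\tilde m_t=m_t$, so it is a fixed point of $\Gamma$. We call the corresponding equilibrium \emph{unsorted}. To find others we need two lemmas. Recall that
\[
\Psi(p)=\int h\min\{1,g(h)p\}\,\nu_0(\ud h),\qquad p\ge0 .
\]
By monotone convergence, $\Psi(p)/p$ increases to $\Sigma$ as $p\downarrow0$.

\begin{lemma}\label{lem:formulas}
Let $\varphi\in\cD$ and $G_1=\kappa G/\varphi$, so that $c\le G_1\le C$.
\begin{enumerate}
\item We have $|w|+|D_xw|\le Cg$, and $w$ is a classical solution of
\begin{equation}\label{eq:w}
-\partial_tw+\rho w=\cL w+b(w)D_xw+g\,G_1D_x\varphi,\qquad w(T)=0 .
\end{equation}
Start the optimal state from $(x,h)$ at time $t$, and let $\tau\in[t,T]$ be a stopping time with $w(\tau,x(\tau),h(\tau))=0$. Then
\begin{equation}\label{eq:FK}
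w(t,x,h)=\E\int_t^\tau e^{-\rho(r-t)}g(h(r))\,(G_1D_x\varphi)(r,x(r))\,\ud r,\qquad cg(h)\le\E g(h(r))\le g(h).
\end{equation}
\item For the state starting from $(x_0,h_0)$, for bounded continuous $\psi$ and for $p\ge0$,
\begin{gather}
(\tilde m_t-m_t)(\psi)=\int_0^t\E\big[(\ell(r)-1)\,v(r)\,D_xQ_{t-r}\psi(x(r))\big]\ud r,\label{eq:cov}\\
\E\big[\ell(r)\min\{1,g(h(r))p\}\big]\ge c\Psi(p),\qquad\E\min\{1,g(h(r))p\}\le Cp .\label{eq:Psi}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
1. The bound on $w$ is \eqref{eq:bound}. The bound on $D_xw$ is \eqref{eq:stab}, applied to $S$ and its translates in $x$. Differentiating \eqref{eq:U} gives \eqref{eq:w} in the sense of distributions. Its last two terms are locally bounded, so $D_xw$ is locally H\"older continuous in space. Then so are those two terms, and $w$ is a classical solution. It\^o's formula, localized and combined with $|w|\le Cg$, gives the identity in \eqref{eq:FK}. The bounds on $\E g(h(r))$ follow from \eqref{eq:weight} and Jensen's inequality.

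2. Since $x_0$ is independent of $\cH$, the first term on the right of \eqref{eq:duhamel} is constant. Multiply \eqref{eq:duhamel} by $\ell(t)-1$, take expectations and use the martingale property to get \eqref{eq:cov}. By \eqref{eq:weight},
\[
\min\{1,g(h(r))p\}\ge\min\{1,\cE(r)\}\min\{1,g(h_0)p\},
\]
which gives the first inequality in \eqref{eq:Psi}. The second follows from $\E g(h(r))\le g(M_0)$.
\end{proof}

We measure the amplitude of $\varphi$ by $\alpha_\varphi(t)=\pm D_x\varphi(t,x_*)$, where the sign and the point $x_*$ will be fixed in each application. We put
\[
p_\varphi(t)=\int_t^T\alpha_\varphi(r)\,\ud r .
\]

\begin{lemma}\label{lem:cone}
Let $\cC\subset\cD$ be closed and convex, with $\Gamma(\cC)\subset\cC$. Assume that $\alpha_\varphi\ge0$ for all $\varphi\in\cC$, and that $\alpha_{\varphi_0}>0$ for some $\varphi_0\in\cC$. Assume that for some $p_*>0$
\begin{equation}\label{eq:expand}
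\alpha_{\Gamma\varphi}(t)\ge\frac3{T^2}\int_0^tp_\varphi(r)\,\ud r\qquad\text{for all }t\in[0,T]\text{ and all }\varphi\in\cC\text{ with }p_\varphi(0)\le p_* .
\end{equation}
Then $\Gamma$ has a fixed point $\varphi\in\cC$ with $p_\varphi(0)\ge p_*$.
\end{lemma}

\begin{proof}
For $0<\delta\le1/6$, Schauder's theorem gives $\varphi_\delta\in\cC$ with $\varphi_\delta=(1-\delta)\Gamma\varphi_\delta+\delta\varphi_0$. Write $\alpha$ and $p$ for $\alpha_{\varphi_\delta}$ and $p_{\varphi_\delta}$; note that $\alpha>0$. If $p(0)\le p_*$, then \eqref{eq:expand} and Fubini's theorem give
\[
\int_0^T\alpha(t)\sin\frac{\pi t}{2T}\,\ud t\ge\frac5{2T^2}\int_0^T\sin\frac{\pi t}{2T}\int_0^tp(r)\,\ud r\,\ud t=\frac{10}{\pi^2}\int_0^T\alpha(t)\sin\frac{\pi t}{2T}\,\ud t,
\]
which is impossible. So $p_{\varphi_\delta}(0)>p_*$. By Proposition~\ref{prop:Gamma}, as $\delta\to0$ a subsequence of $\varphi_\delta$ converges in $\cX$ to a fixed point of $\Gamma$.
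\end{proof}

\subsubsection{A uniform population on the circle}

Suppose that $\eta$ is $2\pi$-periodic and that $m_0$ is uniform on $[-\pi,\pi]$. Then positions matter only modulo $2\pi$, and the model describes a circular economy as in \cite{FKV}. Write $\eta(x)=\sum_{n\ge0}\hat\eta_n\cos nx$. We call $n\ge1$ a \emph{leading frequency} if
\begin{equation}\label{eq:leading}
\hat\eta_n>0,\qquad\sum_{j\ge2}j^4|\hat\eta_{jn}|\le\frac{\hat\eta_n}{10}.
\end{equation}
An \emph{$n$-city equilibrium} is one in which, for every $t\in(0,T]$, the function $F(\cdot,\mu(t))$ is even, $2\pi/n$-periodic and strictly decreasing on $[0,\pi/n]$. It then has exactly $n$ local maxima on the circle.

\begin{theorem}\label{thm:circle}
Let Assumptions~\ref{ass:std} and \ref{ass:hom} hold, with $\eta$ $2\pi$-periodic and $m_0$ uniform on $[-\pi,\pi]$. Let $T$ satisfy \eqref{eq:small}.
\begin{enumerate}
\item For each leading frequency $n$ there is $C_n$, independent of $T$ and depending on $\nu_0$ only through $M_0$, such that an $n$-city equilibrium exists whenever $T^2\Sigma\ge C_n$.
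\item Suppose that $\Sigma=\infty$, that $\eta\in C^\infty$, and that the $\hat\eta_n$ are nonnegative with infinitely many positive. Then there are $n$-city equilibria for infinitely many $n$.
\end{enumerate}
\end{theorem}

Part 2 applies, for example, to $\eta(x)=e^{\cos x}$ and to periodized Gaussian kernels.

\begin{proof}
Fix a leading frequency $n$; constants may now depend on $n$. Let $I=(0,\pi/n)$, $\Lambda=3\Theta^2/\theta^2$ and $\alpha_\varphi(t)=-D_x\varphi(t,\frac\pi{2n})$. Let $\cC$ be the set of $\varphi\in\cD$ that are even and $2\pi/n$-periodic in $x$ and satisfy
\[
\Lambda^{-1}\alpha_\varphi(t)\sin nx\le-D_x\varphi(t,x)\le\Lambda\,\alpha_\varphi(t)\sin nx,\qquad x\in I .
\]
This set is closed and convex, and $\alpha_\varphi\ge0$ on it. It contains $\varphi_0=1+\delta\cos nx$ for small $\delta>0$. In Steps 1--5 we fix $\varphi\in\cC$ and write $p=p_\varphi$.

\medskip
\emph{Step 1. Agents move towards the nearest city.} By uniqueness in Lemma~\ref{lem:HJB}, $w$ is odd and $2\pi/n$-periodic in $x$, so it vanishes on $\partial I$. Start the optimal state from $x\in I$ at time $t$, and let $\tau$ be its exit time from $I$, truncated at $T$.

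Let $\phi(x)=e^{N\sin nx}-1$ with $\epsilon^2Nn>2\overline B$. The function $\frac12\epsilon^2\phi''-\overline B|\phi'|$ is positive on $\partial I$, hence at least $-C\phi$ on $I$. Thus $e^{Cr}\phi(x(r\wedge\tau))$ is a submartingale given $\cH$. Since $\phi$ is comparable to $\sin nx$ on $I$,
\begin{equation}\label{eq:barrier}
\E\big[\sin nx(r\wedge\tau)\mid\cH\big]\ge c\sin nx .
\end{equation}
Inserting this in \eqref{eq:FK}, we obtain
\begin{equation}\label{eq:wbounds}
c\,g(h)\,p(t)\sin nx\le-w(t,x,h)\le C\,g(h)\,p(t),\qquad x\in I .
\end{equation}

\emph{Step 2. Richer agents move faster.} We claim that, for $x\in I$, the function $w(t,x,\cdot)$ is nonincreasing, and strictly decreasing if $p(t)>0$. Fix $\lambda>1$, and let $w^\lambda(t,x,h)=w(t,x,\lambda h)$ and $z=w^\lambda-w$. The operator $\cL$ commutes with dilations in $h$, so \eqref{eq:w} gives
\[
-\partial_tz+\rho z=\cL z+b(w^\lambda)D_xz+k\,z+\big(g(\lambda h)-g(h)\big)G_1D_x\varphi ,
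\]
for a function $k$ with $|k|\le C|D_xw|$. The last term is nonpositive for $x\in I$, and $z$ vanishes on $\partial I$ and at $t=T$.

If $g$ is bounded, then $z$ and $k$ are bounded by Lemma~\ref{lem:formulas}. The maximum principle in the variables $(x,\log h)$ then gives $z\le0$ on $I$. In general we apply this to $\min\{g,N\}$ and let $N\to\infty$, using \eqref{eq:stab} with $\omega=1+h$.

Suppose that $z(t,x,h)=0$ for some $x\in I$ and $h>0$. By the strong maximum principle, $z$ vanishes on $[t,T)\times I\times\R_{++}$, and so does the last term of its equation. Since $g(\lambda h)>g(h)$ for some $h$, this forces $p(t)=0$. The comparison with $h=0$, where $w=0$, is contained in \eqref{eq:wbounds}.

\medskip
\emph{Step 3. Human capital is more concentrated than population.} Let $\psi$ be smooth, even, $2\pi/n$-periodic and nonincreasing on $I$. We claim that
\begin{equation}\label{eq:sort}
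\tilde m_t(\psi)\ge m_t(\psi),
\end{equation}
with strict inequality if $\psi=\cos nx$, $t>0$ and $p(0)>0$.

Let $\mathsf h$ be a deterministic continuous path, either positive or identically zero. Let $x^{\mathsf h}$ be the diffusion with initial law $m_0$, noise $\epsilon Z$ and drift $b(w(r,x,\mathsf h(r)))$, and set $\Phi(\mathsf h)=\E\psi(x^{\mathsf h}(t))$. By Girsanov's theorem,
\[
m_t(\psi)=\E\,\Phi(h_0\cE),\qquad\tilde m_t(\psi)=\E\big[\ell(T)\Phi(h_0\cE)\big]=\E\,\Phi\big(r\mapsto\tilde h_0e^{\chi^2r}\cE(r)\big),
\]
where $\tilde h_0>0$ has law $h\,\nu_0(\ud h)/M_0$. This law dominates $\nu_0$ stochastically, so we may take $\tilde h_0\ge h_0$, with the pair independent of $W$. It is therefore enough to compare $\Phi$ on two paths with $\mathsf h_2(r)>\mathsf h_1(r)$ for $r>0$.

Let $b_1,b_2$ be the two drifts. They are odd, $2\pi/n$-periodic and Lipschitz in $x$, and $b_2\le b_1$ on $I$ by Step 2. Let $u$ be the periodic solution of
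\[
\partial_ru+\tfrac12\epsilon^2D^2_{xx}u+b_1D_xu=0,\qquad u(t)=\psi .
\]
It is even, so $y=D_xu$ vanishes on $\partial I$. Moreover $y$ is a weak solution of $\partial_ry+\frac12\epsilon^2D_{xx}^2y+D_x(b_1y)=0$. By the weak and strong maximum principles \cite[Chapter VI]{Lie}, $y\le0$ on $I$, and $y<0$ on $I$ if $\psi=\cos nx$. It\^o's formula gives
\[
\Phi(\mathsf h_2)-\Phi(\mathsf h_1)=\E\int_0^t\big[(b_2-b_1)D_xu\big](r,x^{\mathsf h_2}(r))\,\ud r .
\]
The function in brackets is even, periodic and nonnegative on $I$. This proves \eqref{eq:sort}.

Now let $\psi=\cos nx$ and $p(0)>0$, and take $r>0$ small enough that $p(r)>0$. For $x\in I$ close to $\partial I$, the two values $w(r,x,\mathsf h_i(r))$ are distinct by Step 2, and they lie in the range where $b$ is strictly increasing. So the bracket is positive on a nonempty open set. The law of $x^{\mathsf h_2}(r)$ charges every such set, and the inequality is strict.

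\medskip
\emph{Step 4. $\Gamma\varphi\in\cC$.} Fix $t$ and put
\[
k_j=\hat\eta_{jn},\qquad c_j=m_t(\cos jn\,\cdot),\qquad d_j=(\tilde m_t-m_t)(\cos jn\,\cdot).
\]
Since $|\sin jnx|\le j\sin nx$ on $I$, inequality \eqref{eq:sort} applies to $j^2\cos nx\pm\cos jnx$. Hence $|d_j|\le j^2d_1$.

Modulo $2\pi$, the measures $m_t$ and $\tilde m_t$ are invariant under $x\mapsto-x$ and $x\mapsto x+2\pi/n$. Therefore
\[
Y:=\eta*m_t=\sum_{i\ge0}k_ic_i\cos inx,\qquad\Gamma\varphi=1+\frac1Y\sum_{j\ge1}k_jd_j\cos jnx,
\]
and
\[
-\frac{Y^2}nD_x\Gamma\varphi=\sum_{j\ge1,\ i\ge0}k_jk_id_jc_i\big[j\sin jnx\cos inx-i\cos jnx\sin inx\big].
\]
The term $(j,i)=(1,0)$ equals $k_0k_1d_1\sin nx$, and the term $(1,1)$ vanishes. On $I$, every other term is at most $|k_jk_i|\,j^2(j^2+i^2)\,d_1\sin nx$ in absolute value.

Let $k_*=\sum_{j\ge2}j^4|k_j|$. We have $k_*\le k_1/10$ by \eqref{eq:leading}, and $k_1\le2k_0$ because $\eta>0$. We sum separately over $\{j\ge2,\,i=0\}$, $\{j\ge2,\,i=1\}$, $\{j=1,\,i\ge2\}$ and $\{j,i\ge2\}$. The total of $|k_jk_i|\,j^2(j^2+i^2)$ is at most
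\[
k_0k_*+\tfrac54k_1k_*+\tfrac5{16}k_1k_*+\tfrac18k_*^2\le5k_0k_*\le\tfrac12k_0k_1 .
\]
As $\theta\le Y\le\Theta$, we conclude that
\begin{equation}\label{eq:profile}
\frac{nk_0k_1}{2\Theta^2}\,d_1(t)\sin nx\le-D_x\Gamma\varphi(t,x)\le\frac{3nk_0k_1}{2\theta^2}\,d_1(t)\sin nx,\qquad x\in I .
\end{equation}
The ratio of the two constants is $\Lambda$, so $\Gamma\varphi\in\cC$.

\medskip
\emph{Step 5. Small profiles are amplified.} By Step 1, $v(r)\sin nx(r)\le0$. So \eqref{eq:cov} gives
\[
d_1(t)=n\int_0^te^{-\epsilon^2n^2(t-r)/2}\,\E\big[(\ell(r)-1)\,|v(r)\sin nx(r)|\big]\ud r .
\]
Let $\xi(r)=\min\{1,g(h(r))p(r)\}$, which is $\cH$-measurable. By \eqref{eq:b} and \eqref{eq:wbounds},
\[
c\,\xi(r)\sin^2nx(r)\le|v(r)\sin nx(r)|\le C\xi(r).
\]
Applying \eqref{eq:barrier} between the two zeros of $\sin nx$ that surround $x_0$, we get $\E[\,|\sin nx(r)|\mid\cH]\ge c\,\E|\sin nx_0|$. Hence $\E[\sin^2nx(r)\mid\cH]\ge c$. By \eqref{eq:Psi},
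\[
\E\big[(\ell(r)-1)\,|v(r)\sin nx(r)|\big]\ge c\Psi(p(r))-Cp(r).
\]
If $T^2\Sigma\ge C_n$, there is $p_*>0$ such that $\Psi(q)\ge C_nq/(2T^2)$ for $0\le q\le p_*$. When $p(0)\le p_*$, the last display is then at least $(cC_n/2-C\overline T^2)\,p(r)/T^2$. By \eqref{eq:profile}, condition \eqref{eq:expand} holds if $C_n$ is chosen large enough.

\medskip
\emph{Step 6. Conclusion.} Lemma~\ref{lem:cone} gives a fixed point $\varphi\in\cC$ with $p_\varphi(0)>0$. By Step 3, $d_1(t)>0$ for all $t>0$. By \eqref{eq:profile} and Lemma~\ref{lem:reduction}, $\varphi$ defines an $n$-city equilibrium. This proves part 1.

For part 2 it remains to find infinitely many leading frequencies. For $N\ge8$ the sequence $(n^N\hat\eta_n)_{n\ge1}$ tends to $0$, so it has a positive maximum at some $n_N$. Then $0\le\hat\eta_{jn_N}\le j^{-N}\hat\eta_{n_N}$. Since $\sum_{j\ge2}j^{-4}<1/10$, the frequency $n_N$ is leading. Finally $n_N\to\infty$ as $N\to\infty$, because infinitely many coefficients are positive.
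\end{proof}

\subsubsection{A concentrated population on the line}

Periodicity is not needed for the loss of uniqueness. In the next result the population drifts either to the right or to the left, as in the examples of \cite{BF}.

\begin{theorem}\label{thm:line}
Let Assumptions~\ref{ass:std} and \ref{ass:hom} hold, with $\eta''(0)<0$. There is $r_0>0$, depending only on $\eta$, with the following property. If $m_0$ is supported in $[-r_0,r_0]$ and $\Sigma=\infty$, then for every sufficiently small $T$ there are at least three equilibria: the unsorted one, one with $D_xF>0$ on $(0,T]\times[-r_0,r_0]$, and one with $D_xF<0$ there.
\end{theorem}

\begin{proof}
\emph{Step 1. The cone.} Let $Y=\eta*m_t$. Formula \eqref{eq:cov}, applied to the translates of $\eta$ and $\eta'$, gives
\begin{gather}
D_x\Gamma\varphi(t,x)=\int_0^t\E\big[(\ell(r)-1)\,v(r)\,\Pi_{t,r}(x,x(r))\big]\ud r,\label{eq:Pi}\\
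\Pi_{t,r}(x,y)=-\frac{Q_{t-r}\eta''(x-y)}{Y(x)}+\frac{Q_{t-r}\eta'(x-y)\,Y'(x)}{Y(x)^2}.\notag
\end{gather}
We have $\theta\le Y\le\Theta$, $|Y'|\le\|\eta'\|_\infty$, $\eta'(0)=0$ and $\eta''(0)<0$. So there are $r_0>0$ and $0<c_0\le C_0$, depending only on $\eta$, such that for small $T$
\[
|\Pi|\le C_0\quad\text{everywhere},\qquad\Pi\ge c_0\quad\text{for }|x|,|y|\le3r_0 .
\]
Set $\Lambda=4C_0/c_0$ and $\alpha_\varphi(t)=D_x\varphi(t,0)$. Let $\cC$ be the set of $\varphi\in\cD$ with
\[
|D_x\varphi(t,x)|\le\Lambda\alpha_\varphi(t)\quad\text{for all }x,\qquad D_x\varphi(t,x)\ge\Lambda^{-1}\alpha_\varphi(t)\quad\text{for }|x|\le3r_0 .
\]
It is closed and convex, and contains $\varphi_0=1+\delta\arctan(x/(3r_0))$ for small $\delta>0$.

\medskip
\emph{Step 2. The velocity.} Let $\varphi\in\cC$ and $p=p_\varphi$. We write $o(1)$ for quantities that vanish as $T\to0$, uniformly in $\varphi$ and in time. The drift is bounded, so given $\cH$ the probability that the position changes by more than $r_0$ is $o(1)$. Hence, for a state starting from $|x|\le2r_0$,
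\[
\E\big[(G_1D_x\varphi)(r,x(r))\mid\cH\big]\ge(c-o(1))\,\alpha_\varphi(r).
\]
For small $T$, formula \eqref{eq:FK} with $\tau=T$ therefore gives $w\ge c\,g\,p$ for $|x|\le2r_0$. It also gives $|w|\le C\,g\,p$ everywhere.

Let $\xi(r)=\min\{1,g(h(r))p(r)\}$. For the state starting from $(x_0,h_0)$, it follows from \eqref{eq:b} that $|v(r)|\le C\xi(r)$, and that $v(r)\ge c\,\xi(r)$ on the event $B_r=\{|x(r)|\le2r_0\}$. This event has probability $1-o(1)$ given $\cH$. Set $j(r)=\E[\ell(r)|v(r)|]$. Conditioning on $\cH$ and using \eqref{eq:Psi}, we find
\[
j(r)\ge c\,\E[\ell(r)\xi(r)]\ge c\Psi(p(r)),\qquad\E\big[\ell(r)|v(r)|\mathbf 1_{B_r^c}\big]\le o(1)\,j(r).
\]
Moreover $p\le RT$, and $\Psi(RT)/(RT)\to\infty$ as $T\to0$ because $\Sigma=\infty$. Hence $\E|v(r)|\le Cp(r)\le o(1)\,j(r)$.

\medskip
\emph{Step 3. Conclusion.} We insert these bounds in \eqref{eq:Pi}. For small $T$,
\[
|D_x\Gamma\varphi(t,x)|\le2C_0\int_0^tj\quad\text{for all }x,\qquad D_x\Gamma\varphi(t,x)\ge\frac{c_0}2\int_0^tj\quad\text{for }|x|\le3r_0 .
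\]
So $\Gamma\varphi\in\cC$ and $\alpha_{\Gamma\varphi}(t)\ge c\int_0^t\Psi(p(r))\,\ud r$. Since $\Sigma=\infty$, condition \eqref{eq:expand} holds for some $p_*>0$ depending on $T$. Lemma~\ref{lem:cone} gives a fixed point in $\cC$ with $p_\varphi(0)>0$, and the last inequality shows that $\alpha_\varphi(t)>0$ for $t>0$. This is the second equilibrium. The third is obtained by applying the same construction to the reflection of $m_0$ and reflecting back.
\end{proof}

Combining the three theorems gives the announced criterion.

\begin{corollary}
Let Assumptions~\ref{ass:std} and \ref{ass:hom} hold. Suppose that $\eta$ and $m_0$ are either as in Theorem~\ref{thm:line}, or as in Theorem~\ref{thm:circle} with at least one leading frequency. If
\[
\int h\,f(h)^{(1-\gamma)(1-\sigma)}\,\nu_0(\ud h)<\infty,
\]
the equilibrium is unique for all sufficiently small $T$. Otherwise there are several equilibria for all sufficiently small $T$.
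\end{corollary}

\begin{remark}
In the setting of the corollary, let $f(h)=h$ and let $\nu_0$ be a Pareto law with finite mean. Short-time uniqueness then holds exactly when the Pareto exponent exceeds $1+(1-\gamma)(1-\sigma)$.

The quantity $\Sigma$ also matters for bounded data. Fix $M_0$, an unbounded concave $f$ and a circular economy with a leading frequency. The laws $\nu_0=(1-M_0/N)\delta_0+(M_0/N)\delta_N$ have $\Sigma=M_0g(N)\to\infty$ as $N\to\infty$. By Theorems~\ref{thm:unique} and \ref{thm:circle}, for large $N$ the infimum of the horizons with several equilibria lies between $c\,\Sigma^{-1/2}$ and $C\,\Sigma^{-1/2}$. The existence condition \eqref{eq:small}, in contrast, does not depend on $N$.
\end{remark}

\end{document}
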